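\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\us}{\underline\sigma}

\title{Optimal error exponents for model selection and goodness-of-fit
in affine causal processes, and a memory threshold at $e^{-\sqrt j}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the probability of retaining a wrong model can be for
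affine causal time series, a class that contains the ARMA--GARCH, AR($\infty$)
and ARCH($\infty$) processes. Conditionally on the unobserved past, the best
exponential rate over all consistent procedures is a relative entropy rate. One
goodness-of-fit test attains it. The test has a guaranteed finite-sample level,
and needs neither the noise law, identifiability, differentiability nor any
particular decay rate of the memory. The same rate is optimal unconditionally
for ARMA--GARCH data. For ARCH($\infty$) errors there is a phase transition at
weights of order $e^{-\sqrt j}$. When the weights decay more slowly, a burst of
volatility in the remote past can imitate a larger intercept, and we compute
the resulting optimal rate, which may be zero. The same test is optimal on both
sides of the transition. In contrast, BIC followed by a portmanteau test can
have an arbitrarily small fraction of the optimal exponent for a Gaussian MA(1)
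process, and exponent zero for an AR(1) process with Student noise.

\medskip\noindent\emph{Keywords:} model selection, affine causal processes,
error exponent, BIC, portmanteau test.
\end{abstract}

\section{Introduction}

Fitting a time series usually takes two steps. A model is chosen from a list,
often by a penalized likelihood such as BIC, and its residuals are then checked.
The possible mistakes are not equally serious. An overfitted model still
contains the law of the data. A model that does not contain it, and yet passes
the check, biases everything that is computed afterwards. This paper is about
the smallest achievable probability of the second mistake.

We work in the following class, studied in \cite{DW,BW}.

\medskip\noindent\textbf{Class} $\mathcal{AC}(M,f)$: the processes that solve
\begin{equation}\label{ac}
X_t=f(X_{t-1},X_{t-2},\dots)+M(X_{t-1},X_{t-2},\dots)\,\xi_t,\qquad t\in\mathbb Z,
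\end{equation}
where the $\xi_t$ are centered, identically distributed and independent of the
past.

\medskip
Bardet, Kamila and Kengne \cite{BKK} treated both steps for this class. They
proved the consistency of a penalized Gaussian quasi-likelihood, and applied a
portmanteau test to the selected model. Their conditions separate geometric from
polynomial decay of the influence of $X_{t-j}$ on $f$ and $M$. Kengne \cite{Ken}
obtained strong consistency when this influence is $O(j^{-\gamma})$ with
$\gamma>3/2$, a boundary that also appears in the central limit theorems of
\cite{RZ,BW}. Under stronger assumptions, \cite{BKK2} showed that a wrong model
is selected with probability $o(1/n)$.

Exponential rates are known in other settings. Stein's lemma bounds the
underfitting exponent of any consistent selector, and the bound is attained for
Markov and hidden Markov chains on finite alphabets \cite{FLN,GB}. Chambaz
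\cite{Cha} for independent data, and Boucheron and Gassiat \cite{BG} for
Gaussian autoregressions, proved that likelihood criteria have positive
exponents, which are optimal in some situations. Fuh and Pang \cite{FP} recently
gave the exponent of BIC for general hidden Markov models with a smooth and
correctly specified likelihood, and its optimality among penalized likelihood
selectors. To our knowledge, the best exponent among \emph{all} procedures has
not been identified for ARMA or GARCH models, and nothing is known about it
under slowly decaying memory. We therefore ask:
\begin{enumerate}
\item What is the best exponent, and which procedure attains it?
\item How does it depend on the memory of the process?
\item Is it attained by the usual criterion followed by the usual test?
\end{enumerate}

(i) Conditionally on the unobserved past, the best exponent for a wrong model $m$
is the smallest relative entropy rate $I(m)$ of a process of $m$ with respect to
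the true dynamics. This holds for every summable memory, with known or unknown
noise law (Theorem \ref{cond}). Any consistent selector becomes optimal once it
is followed by the test of Section \ref{test} (Theorem \ref{sel}).

(ii) Unconditionally, the past can itself deviate. This changes nothing for
ARMA--GARCH data (Theorem \ref{garch}). For ARCH($\infty$) errors with weights
$\psi_j$, there is a threshold (Theorem \ref{thr}), which is far from the
polynomial boundaries above. The reason is the following. Let
$\psi_j\propto e^{-j^\beta}$. A burst at time $-N$ has a nearly constant effect
on $n$ observations if $N^{1-\beta}\gg n$. It must have size $1/\psi_N$ to be
felt, and since volatility grows multiplicatively, this has probability
$e^{-O(N^\beta)}$, even with Gaussian noise. One can have both
$N^{1-\beta}\gg n$ and $N^\beta\ll n$ exactly when $\beta<1/2$.

(iii) The answer to the third question is negative (Theorem \ref{port}). For a
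Gaussian MA(1) process with coefficient $b$, the optimal exponent is
$\frac12\log\sum_{j\ge0}b^{2j}$. That of BIC followed by a portmanteau test with
$K$ lags is at most $\frac12\log\sum_{j=0}^Kb^{2j}$.

Several ingredients are borrowed. That a shrinking weak neighborhood of the null
gives an optimal test for independent data is an idea of \cite{Hoe,ZG}, carried
out with kernels in \cite{Zhu}. Choosing the smallest order accepted by a
universal test goes back to \cite{MGZ}. Our statistic is of the type introduced
in \cite{Bie,dJ}, and the exponential martingales are those of Donsker and
Varadhan (see \cite{DZ}). The loss in (iii) is analogous to that of maximum
likelihood in curved families \cite{KK}. A boundary at $e^{-\sqrt x}$ occurs in
queueing theory for a different reason \cite{AKS}.

Section \ref{def} sets out the framework and the procedure. Section \ref{res}
states the main results, and Section \ref{ex} illustrates them. Section
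\ref{secport} deals with the portmanteau test. All proofs are in Section
\ref{proofs}.

\section{Definitions and Assumptions}\label{def}

\subsection{Notation and assumptions}

Let $(a_j)_{j\ge1}$ be positive and summable. Put $A_k=\sum_{j>k}a_j$,
$\mathbb X=\{x:\sum_ja_jx_j^2<\infty\}$ and $x^{[k]}=(x_1,\dots,x_k,0,0,\dots)$.
Let $\Theta\subset\R^d$ be compact, and let $f_\theta,M_\theta:\mathbb X\to\R$ be
known functions.

\medskip\noindent\textbf{Assumption T.} \emph{For $\Psi=f$ and $\Psi=M$ and every
$k\ge0$, the map $(\theta,x_1,\dots,x_k)\mapsto\Psi_\theta(x^{[k]})$ is
continuous, and}
\[
|\Psi_\theta(x)-\Psi_\theta(x^{[k]})|^2\le\sum_{j>k}a_jx_j^2
\qquad(\theta\in\Theta,\ x\in\mathbb X).
\]

\noindent\textbf{Assumption D.} \emph{$M_\theta(x)\ge\us>0$ for all $\theta$ and
$x$.}

\medskip
We write $\cF_t=\sigma(X_s,s\le t)$, $\bX_t=(X_t,X_{t-1},\dots)$,
$\wh X_s=X_s1_{s\ge1}$ and $\wh\bX_t=(\wh X_t,\wh X_{t-1},\dots)$. For a function
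$\Psi$ on $\mathbb X$, put $\Psi^t=\Psi(\bX_{t-1})$ and
$\wh\Psi^t=\Psi(\wh\bX_{t-1})$. Only $(X_1,\dots,X_n)$ is observed.

\subsection{The framework}

As in \cite{BKK}, a model is a subset $m$ of $\{1,\dots,d\}$, with parameter set
$\Theta(m)=\{\theta\in\Theta:\theta_i=0\text{ for }i\notin m\}$, and $\cM$ is a
family of models. The noise law ranges over a weakly closed set $\cG$ of centered
laws with variance at most one. Such a set is compact. It may be
$\{\mathcal N(0,1)\}$, the standardized laws with a given bound on the kurtosis,
or the closure of the set of all standardized laws.

Let $\cS(\theta,\nu)$ be the set of stationary laws $Q$ with $\E_QX_0^2<\infty$
under which $(X_0-f_\theta^0)/M_\theta^0$ has law $\nu$ and is independent of
$\cF_{-1}$. The processes of the model $m$ form the set
\[
\cP(m)=\bigcup_{\theta\in\Theta(m),\ \nu\in\cG}\cS(\theta,\nu).
\]

\noindent\textbf{Assumption B.} \emph{There is $B>0$ such that, for each
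$m\in\cM$, the set $\cP(m)$ is nonempty and $\E_QX_0^2\le B$ for all
$Q\in\cP(m)$.}

\medskip
Assumptions T, D and B are in force throughout. They are checked in Section
\ref{ex}. The next one gives a meaning to the words ``true model'', and is used
only where it is mentioned. It holds for every hierarchical family, and does not
require $\theta$ to be identifiable.

\medskip\noindent\textbf{Assumption M.} \emph{For each $Q\in\bigcup_m\cP(m)$
there is $m^*(Q)\in\cM$ such that, for $m\in\cM$, $Q\in\cP(m)$ if and only if
$m^*(Q)\subset m$.}

\medskip
A \emph{selector} $\check m$ is a statistic with values in $\cM\cup\{\bot\}$,
where $\bot$ means that no model is retained. It is \emph{consistent} if
$Q(\check m=m^*(Q))\to1$ for every ergodic $Q\in\bigcup_m\cP(m)$.

\subsection{The test and the selection criterion}\label{test}

Let $u,v_1,v_2,\dots$ be independent centered Gaussian variables with variances
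$1,2^{-1},2^{-2},\dots$, and let $\|\cdot\|$ be the $L^2$ norm for their joint
law. Let $\wh e_t(\theta)=(X_t-\wh f_\theta^t)/\wh M_\theta^t$, and let
$\varphi_\nu$ be the characteristic function of $\nu$. Define
\[
S_k(\theta,\nu)=\sum_{t=1}^k\big(e^{iu\wh e_t(\theta)}-\varphi_\nu(u)\big)
e^{i\sum_jv_j\wh X_{t-j}},\qquad
T_n(m)=\min_{\theta\in\Theta(m),\,\nu\in\cG}\ \max_{k\le n}
\frac{\|S_k(\theta,\nu)\|}n .
\]
There is no number of lags to choose. The norm is explicit:
\[
\|S_k\|^2=\sum_{s,t\le k}K_\nu(\wh e_s,\wh e_t)\,
\exp\Big(-\tfrac12\sum_j2^{-j}(\wh X_{s-j}-\wh X_{t-j})^2\Big),
\]
where $K_\nu(x,x')=\iint e^{-(z-z')^2/2}(\delta_x-\nu)(dz)(\delta_{x'}-\nu)(dz')$.
The model $m$ is \emph{accepted} on the event
\begin{equation}\label{acc}
\cA_n(m)=\Big\{\frac1n\sum_{t=1}^nX_t^2\le R,\quad T_n(m)\le r_n\Big\}.
\end{equation}
Put $\tau_n=2(n\us)^{-1}\sum_{t=1}^n\sqrt{BA_{t-1}}$, which tends to $0$. We
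always use one of two calibrations:
\begin{itemize}
\item[(L)] $R=3B/\alpha$ and $r_n=\sqrt{3/(\alpha n)}+3\tau_n/\alpha$, with
$\alpha\in(0,1)$;
\item[(C)] $R>B$, $r_n\to0$ and $r_n/(n^{-1/2}+\tau_n)\to\infty$.
\end{itemize}
Finally, $\widetilde m$ is an accepted model of smallest cardinality, and
$\widetilde m=\bot$ if there is none.

\section{Asymptotic results}\label{res}

\subsection{Level and consistency}

\begin{theo}\label{lev}
Let $m\in\cM$.
\begin{enumerate}
\item Under (L), $Q(\cA_n(m))\ge1-\alpha$ for all $n$ and all $Q\in\cP(m)$.
Under (C), $Q(\cA_n(m))\to1$ for all ergodic $Q\in\cP(m)$.
\item Under any stationary ergodic law that is not in $\cP(m)$, almost surely
only finitely many of the events $\cA_n(m)$ occur.
\item Under (C) and Assumption M, $\widetilde m$ is consistent.
\end{enumerate}
\end{theo}

Note that $\cA_n(m)\subset\cA_n(m')$ when $m\subset m'$. Hence, under (L) and
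Assumption M, all correct models are accepted simultaneously with probability at
least $1-\alpha$. The test may thus be applied after any selection rule.

\subsection{Assumptions required for the error exponents}

From now on $\P$ is the law of the data. It need not belong to any $\cP(m)$.

\medskip\noindent\textbf{Assumption G.} \emph{Under $\P$, $X$ is a stationary
solution of \eqref{ac} with finite variance, for a pair $(f_*,M_*)$ that
satisfies T and D. The noise has mean $0$, variance $1$, and a bounded continuous
density $g$ with $\log g(z)\ge-C(1+z^2)$.}

\medskip
Gaussian, Laplace and Student noises qualify. We call $m$ \emph{wrong} if
$\P\notin\cP(m)$. We denote by $\P_y$ the law of $(X_t)_{t\ge1}$ generated by the
true recursion from the past $\bX_0=y$.

For $c\ge0$, let $M_c=(M_*^2+c)^{1/2}$, and let $\Pi_c(x)$ be the law of
$f_*(x)+M_c(x)\xi$, where $\xi$ has density $g$. Thus $\Pi_0$ is the true
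transition law. With $\mathrm{KL}$ the Kullback--Leibler divergence, define for
a stationary $Q$ with finite variance
\[
h_c(Q)=\E_Q\Big[\mathrm{KL}\big(Q(X_0\in\cdot\mid\cF_{-1})\,\big\|\,
\Pi_c(\bX_{-1})\big)\Big],\qquad
I_c(m)=\inf_{Q\in\cP(m)}h_c(Q),\qquad I(m)=I_0(m).
\]

Events $E_n\in\sigma(X_1,\dots,X_n)$ are \emph{admissible for $m$} if
$\liminf_nQ(E_n)>0$ for every ergodic $Q\in\cP(m)$. This covers the acceptance
regions of all tests of $m$ with pointwise asymptotic level less than one. For
$\P'=\P$ or $\P'=\P_y$, we say that \emph{$m$ has exponent $J\in[0,\infty]$
under $\P'$} if
\begin{equation}\label{opt}
\limsup_n\frac1n\log\P'(\cA_n(m))\le-J\le\liminf_n\frac1n\log\P'(E_n)
\quad\text{for every admissible }(E_n).
\end{equation}
The events $\cA_n(m)$ are admissible by Theorem \ref{lev}. So \eqref{opt} says
that the test \eqref{acc} has exponent exactly $J$, and that no test does better.

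\subsection{Optimal exponents}

\begin{theo}\label{cond}
Assume G and let $m$ be wrong. Then $I(m)>0$ and, for $\P$-almost every past
$y$, the model $m$ has exponent $I(m)$ under $\P_y$.
\end{theo}

The next two results are unconditional. They restrict the true process only; the
candidate models remain arbitrary.

\begin{theo}\label{garch}
Assume G, and let $X$ be a causal invertible ARMA process with GARCH errors,
whose ARCH and GARCH coefficients have sum in $[0,1)$. Then every wrong model $m$
has exponent $I(m)$ under $\P$.
\end{theo}

Now let $X$ be the causal stationary solution (see \cite{GKL}) of
\begin{equation}\label{arch}
X_t=\mu+\sum_{i=1}^p\phi_iX_{t-i}+\eps_t,\qquad\eps_t=\xi_t\sqrt{H_t},\qquad
H_t=\omega+\sum_{j\ge1}\psi_j\eps_{t-j}^2 .
\end{equation}
Here $p\ge0$, $\omega>0$, and $1-\sum_i\phi_iz^i\ne0$ for $|z|\le1$. The weights
$\psi_j$ are positive and nonincreasing, with $\sum_j\psi_j<1$. In this case
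$I_c(m)$ is simply $I(m)$ computed with the intercept $\omega+c$. Put
\[
\lambda_j=\sqrt j\,\log\frac{\psi_j}{\psi_{j+1}},\qquad
\varsigma(k,j)=\frac1{\psi_j}\sum_{i=k}^{j-k}\psi_i\psi_{j-i}.
\]
For slowly decaying weights we use the usual subexponentiality condition
\begin{equation}\label{se}
\lim_{k\to\infty}\limsup_{j\to\infty}\varsigma(k,j)=0 .
\end{equation}

\begin{theo}\label{thr}
Assume G and \eqref{arch}, and let $m$ be wrong.
\begin{enumerate}
\item If $\lambda_j\to\infty$, then $m$ has exponent $I(m)$ under $\P$.
\item If $\liminf_j\lambda_j>0$, then $\P(\cA_n(m))$ tends to $0$ exponentially
fast.
\item If $\lambda_j\to0$ and \eqref{se} holds, then $m$ has exponent
$\inf_{c\ge0}I_c(m)$ under $\P$.
\end{enumerate}
\end{theo}

Section \ref{exarch} shows that the exponent in part 3 can be zero. We do not
determine the exact exponent when $\lambda_j$ has a finite positive limit.

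\subsection{Optimal model selection}

\begin{theo}\label{sel}
Assume M and (C). Suppose that the set $\cW$ of wrong models is nonempty, and that
each $m\in\cW$ has an exponent $J(m)$ under $\P'$, as in Theorems
\ref{cond}--\ref{thr}. Put $J^*=\min_{m\in\cW}J(m)$. Then
\[
\lim_n\frac1n\log\P'(\widetilde m\in\cW)=-J^*,\qquad
\liminf_n\frac1n\log\P'(\check m\in\cW)\ge-J^*
\]
for every consistent selector $\check m$. Moreover, if $\check m$ is replaced by
$\bot$ whenever it is not accepted, then it remains consistent and attains $J^*$.
\end{theo}

Under each ergodic law of the family, this last modification has probability
tending to $0$. It therefore preserves all limit laws of post-selection
estimators. If $\cM$ has a largest model and that model is correct, it can be
returned in place of $\bot$.

\section{Examples}\label{ex}

\subsection{Contracting affine causal models}

In the examples, we take for granted Assumption D and continuity in $\theta$.
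Suppose, as in \cite{BKK}, that
$|\Psi_\theta(x)-\Psi_\theta(x')|\le\sum_j\alpha_j|x_j-x'_j|$ for $\Psi=f,M$,
with $\sum_j\alpha_j<\infty$. By the Cauchy--Schwarz inequality, T holds as soon
as $a_j\ge\alpha_j\sum_i\alpha_i$. Suppose also that, for each $\theta$, the
Lipschitz coefficients of $f_\theta$ and $M_\theta$ have total sum at most
$\varrho<1$. Then
$(\E_QX_0^2)^{1/2}\le(|f_\theta(0)|+M_\theta(0))/(1-\varrho)$ by Minkowski's
inequality, which gives B.

For nonlinear ARCH($\infty$) models, $f=0$ and
$|M_\theta^2(x)-M_\theta^2(x')|\le\sum_j\alpha_j|x_j^2-x_j'^2|$. Then T follows
from $|M-M'|^2\le|M^2-M'^2|$. If the coefficients of each $M_\theta^2$ have sum
at most $\varrho<1$, then $\E_QX_0^2\le M_\theta^2(0)/(1-\varrho)$.

\subsection{ARMA models with GARCH or ARCH($\infty$) errors}

Here $\eps_t=\text{const}+\sum_{i\ge0}\pi_iX_{t-i}$, the function $f$ is affine,
and $(M^t)^2=\text{const}+\sum_j\psi_j\eps_{t-j}^2$. By the Minkowski and
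Cauchy--Schwarz inequalities,
\[
|M(x)-M(x')|^2\le\Big(\sum_i|\pi_i|\Big)\sum_j(\psi*|\pi|)_j(x_j-x'_j)^2 .
\]
So T holds on compact sets of causal invertible parameters on which $(\psi_j)$
has a summable envelope. If $\sum_j\psi_j\le\varrho<1$, then $\E_Q\eps_0^2$ is
bounded, and B follows. Common factors and zero coefficients are allowed.

\subsection{The memory threshold}\label{exarch}

If $\psi_j\propto j^{-\gamma}$ with $\gamma>1$, then $\lambda_j\to0$ and
$\varsigma(k,j)\le2^{\gamma+1}\sum_{i\ge k}\psi_i$. Part 3 of Theorem \ref{thr}
thus applies for every $\gamma$, and in particular to the AR--ARCH($\infty$)
process simulated in \cite{BKK}. If $\psi_j\propto e^{-j^\beta}$, then
$\lambda_j\sim\beta j^{\beta-1/2}$. For $\beta<1$, condition \eqref{se} holds
because $j^\beta-(j-i)^\beta\le\beta i^\beta$ when $i\le j/2$.

Take Gaussian noise, $\cG=\{\mathcal N(0,1)\}$, $p=0$, $\mu=0$ and known weights.
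Let $\omega=1-\theta_1$ with $\theta_1\in[0,1/2]$, and
$\cM=\{\emptyset,\{1\}\}$. If the true $\theta_1$ is positive, the model
$\emptyset$ is wrong, but $I_c(\emptyset)=0$ for $c=\theta_1$. Hence:
\begin{quote}
\emph{For $\psi_j\propto e^{-j^\beta}$, this family has a consistent selector
with exponentially small underfitting probability if and only if $\beta\ge1/2$.
For $\psi_j\propto j^{-\gamma}$ it has none.}
\end{quote}

The same effect limits the detection of a mean. In the same Gaussian setting,
let the parameters be $\mu$ and $\omega\in[\omega_-,\omega_+]$, and let $m$ be
the model $\mu=0$. Take $c=\omega_+-\omega$, and the process $Q\in\cP(m)$ with
intercept $\omega_+$. The conditional standard deviations of $Q$ and $\Pi_c$ are
at least $\sqrt{\omega_+}$ and differ by at most $|\mu|$. If $s$ is their ratio,
then $s^2-1-2\log s\le(s-1)^2(1+2/s)\le3\mu^2/\omega_+$. In the regime of part
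3, the optimal exponent is therefore at most $2\mu^2/\omega_+$. It is limited by
the largest intercept that the model allows, however small the true one is.

\section{Portmanteau test}\label{secport}

The selector $\wh m$ of \cite{BKK} minimizes
\[
\min_{\theta\in\Theta(m)}\sum_{t=1}^n\big(\wh e_t(\theta)^2+2\log\wh M_\theta^t\big)
+|m|\kappa_n ,
\]
and $\kappa_n=\log n$ gives BIC. Let $m_0$ be the white noise model
$X_t=\sigma\xi_t$, with $\sigma\in[\us,\overline\sigma]$. With $\wh e_t$ its
fitted residuals, the portmanteau statistic of \cite{BKK} for $m_0$ is
\[
\wh Q_K=n\sum_{k=1}^K\Big(\frac{\wh\gamma_k}{\wh\gamma_0}\Big)^2,\qquad
\wh\gamma_k=\frac1n\sum_{t=k+1}^n(\wh e_t^2-1)(\wh e_{t-k}^2-1),
\]
since their normalizing matrix is the identity when $M$ is constant. For a
critical value $q>0$, white noise is selected and passes the test on the event
$\mathcal B_n=\{\wh m=m_0,\ \wh Q_K\le q\}$.

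\begin{theo}\label{port}
Let $K\ge1$ and $\kappa_n\to\infty$.
\begin{enumerate}
\item Let $\cM$ consist of $m_0$ and an MA(1) model, with coefficient in a
compact subinterval of $(-1,1)$. Let $X_t=\xi_t+b\xi_{t-1}$ be Gaussian, with
$0<|b|<1$. If $\mathcal N(0,1)\in\cG$, $\us^2<1-b^2$ and $\overline\sigma>1$, then
\[
\liminf_n\frac1n\log\P(\mathcal B_n)\ge-\frac12\log\sum_{j=0}^Kb^{2j},\qquad
\lim_n\frac1n\log\P(\cA_n(m_0))=-\frac12\log\sum_{j=0}^\infty b^{2j}.
\]
\item Let $\cM$ consist of $m_0$ and an AR(1) model. Let
$X_t=\phi X_{t-1}+\xi_t$ with $0<|\phi|<1$, and assume G. Then there is $C$ such
that, for large $n$,
\[
\P(\mathcal B_n)\ge C^{-1}\inf_{|z|\le Cn}g(z),
\]
whereas $\P(\cA_n(m_0))$ is exponentially small.
\end{enumerate}
\end{theo}

In part 1, the ratio of the two exponents tends to $0$ as $|b|\to1$, for every
fixed $K$. The case $K=1$ shows that BIC alone has exponent at most
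$\frac12\log(1+b^2)$, although the Gaussian likelihood is the right one. The
proof exhibits samples that fit no model of the list and yet mislead BIC. In part
2, the lower bound is a power of $n$ for Student noise.

These comparisons concern large deviations. The constants in (L) are
conservative, and we make no claim about power in small samples.

\section{Proofs}\label{proofs}

The letter $C$ denotes a constant that may change from line to line. Enlarging
$(a_j)$ and decreasing $\us$, we may use the same ones for the family and for
$(f_*,M_*)$. This does not affect the test, since the lemmas below use only
$r_n\to0$. The pairs $(f_*,M_c)$ then satisfy T and D, with $c$ as a parameter. A
stationary law is identified with the law of $\bX_0$ on $\R^{\mathbb N}$, and
$\R^{\mathbb N}$ carries the product topology.

\begin{lemma}\label{cont}
Let $Y^n=(Y^n_0,Y^n_1,\dots)$ converge in law to $Y$, with
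$\sup_{n,j}\E(Y_j^n)^2<\infty$, and let $\theta_n\to\theta$. Write
$Y_+=(Y_1,Y_2,\dots)$. Then $(Y^n,f_{\theta_n}(Y_+^n),M_{\theta_n}(Y^n_+))$
converges in law to $(Y,f_\theta(Y_+),M_\theta(Y_+))$. Consequently, $\cP(m)$ is
weakly compact.
\end{lemma}

\begin{proof}
If the arguments of $f$ and $M$ are truncated at lag $k$, the convergence follows
from the continuity in T. Truncation changes the values by at most $C\sqrt{A_k}$
in $L^2$, uniformly in $n$ and also for $Y$. Apply \cite[Theorem 3.2]{Bil}.

Let $Q_n\in\cS(\theta_n,\nu_n)\subset\cP(m)$. By B and compactness, a subsequence
of $(Q_n,\theta_n,\nu_n)$ converges to some $(Q,\theta,\nu)$, where $Q$ is
stationary with finite variance. By the first part, the joint law of the residual
and the past converges. It is a product law for each $n$, hence also in the
limit. So $Q\in\cS(\theta,\nu)$.
\end{proof}

\begin{lemma}\label{emp}
For $n$ in an infinite set, take a deterministic sample in $\cA_n(m)$ and an
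interval $J_n\subset\{1,\dots,n\}$, with $\liminf|J_n|/n>0$. Let $Y^n=\wh\bX_t$
with $t$ uniform on $J_n$. Then $\sup_{n,j}\E(Y^n_j)^2<\infty$, the laws of the
$Y^n$ are tight, and all their limit points belong to $\cP(m)$.
\end{lemma}

\begin{proof}
We have $\E(Y^n_j)^2\le Rn/|J_n|$, which gives tightness. A shift changes the law
of $Y^n$ by $O(1/|J_n|)$ in total variation. So any limit point $Q$ is stationary,
with finite variance. Extract further, so that minimizers $(\theta_n,\nu_n)$ in
$T_n(m)$ converge to some $(\theta,\nu)$. For $(u,v)\in\R\times\ell^1$, put
\[
F(u,v)=\E_Q\Big[\big(e^{iu(X_0-f_\theta^0)/M_\theta^0}-\varphi_\nu(u)\big)
e^{i\sum_jv_jX_{-j}}\Big].
\]
Write $J_n=(k,k']$. By Lemma \ref{cont} and the bound
$\E|\sum_{j>l}v_jY_j^n|\le C\sum_{j>l}|v_j|$, the functions
$(S_{k'}-S_k)(\theta_n,\nu_n)/|J_n|$ converge to $F$ pointwise on
$\R\times\ell^1$. Their norms are at most $2nr_n/|J_n|\to0$, so $\|F\|=0$ by
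Fatou's lemma.

The Gaussian law of $(u,v)$ is carried by $\R\times\ell^1$ and charges each of
its balls, and $F$ is continuous there. Hence $F\equiv0$. Taking $v$ with finite
support, we see that the residual has law $\nu$ and is independent of $\cF_{-1}$.
\end{proof}

A \emph{test function} is a bounded Lipschitz function $\ell(x_0,x_1,\dots)$ of
finitely many coordinates. For real $f$ and $M>0$, put
\[
\Delta_\ell(x;f,M)=\ell(x)-\log\int e^{\ell(f+Mz,x_1,x_2,\dots)}g(z)\,dz .
\]
This function is bounded and continuous. For a finite set $\cL$ of test
functions, there is $C_\cL$ such that
\begin{equation}\label{lip}
|\Delta_\ell(x;f,M)-\Delta_\ell(x;f',M')|\le C_\cL\min(1,|f-f'|+|M-M'|),
\qquad\ell\in\cL .
\end{equation}
Under $\P$ and under $\P_y$,
\begin{equation}\label{mart}
\E\big[\exp\Delta_\ell(\wh\bX_t;f_*^t,M_*^t)\mid\cF_{t-1}\big]=1,\qquad t\ge1 .
\end{equation}

\begin{lemma}\label{cover}
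Let $c_1\ge0$ and $I'<\inf_{0\le c\le c_1}I_c(m)$. There is a finite set $\cL$ of
test functions with the following property. For each $\beta>0$ and all large $n$,
for every sample in $\cA_n(m)$, every interval $J\subset\{1,\dots,n\}$ with
$|J|\ge\beta n$ and every $c\in[0,c_1]$,
\[
\max_{\ell\in\cL}\sum_{t\in J}\Delta_\ell(\wh\bX_t;\wh f_*^t,\wh M_c^t)>I'|J|
\qquad\text{and}\qquad
\#\{t\in J:|X_t|<2\sqrt B\}\ge\frac{|J|}2 .
\]
\end{lemma}

It matters below that $\cL$ does not depend on $\beta$.

\begin{proof}
Put $\Phi_\ell(Q,c)=\E_Q\Delta_\ell(\bX_0;f_*^0,M_c^0)$. It is continuous on
$\cP(m)\times[0,c_1]$ by Lemma \ref{cont}. We claim that
\begin{equation}\label{dv}
h_c(Q)=\sup_\ell\Phi_\ell(Q,c).
\end{equation}
Let $Q'$ be the law of $\bX_0$ when the past is drawn from $Q$ and $X_0$ is drawn
from $\Pi_c(\bX_{-1})$. By the chain rule and the Donsker--Varadhan formula,
\[
h_c(Q)=\mathrm{KL}(Q\|Q')=\sup_\ell\{\E_Q\ell-\log\E_{Q'}e^\ell\}.
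\]
The supremum is the same over test functions and over all bounded measurable
functions. By Jensen's inequality, the quantity in braces is at most
$\Phi_\ell(Q,c)$. Conversely, $\E_{Q'}e^{\Delta_\ell}=1$ gives
$\Phi_\ell(Q,c)\le h_c(Q)$. This proves \eqref{dv}.

The open sets $\{\Phi_\ell>I'\}$ therefore cover the compact set
$\cP(m)\times[0,c_1]$. Let $\cL$ index a finite subcover. If the first inequality
failed for infinitely many $n$, Lemmas \ref{emp} and \ref{cont} would give a
point $(Q,c)$ of this compact set with $\Phi_\ell(Q,c)\le I'$ for all
$\ell\in\cL$, a contradiction. If the second failed for infinitely many $n$, they
would give $Q\in\cP(m)$ with $Q(|X_0|<2\sqrt B)\le1/2$, which contradicts B.
\end{proof}

Write $f_*^{t,y}$ and $M_*^{t,y}$ for $f_*$ and $M_*$ evaluated at
$(X_{t-1},\dots,X_1,y)$. The next lemma is Stein's change of measure, with a past
that may depend on $n$.

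\begin{lemma}\label{stein}
Let $Q$ be stationary and ergodic, with finite variance and $h_c(Q)<\infty$. Let
the pasts $y_n$ satisfy
\begin{equation}\label{close}
\frac1n\sum_{t=1}^n\big(|f_*^{t,y_n}-f_*^t|^2+|M_*^{t,y_n}-M_c^t|^2\big)\to0
\quad\text{in $Q$-probability.}
\end{equation}
If $E_n\in\sigma(X_1,\dots,X_n)$ and $\liminf Q(E_n)>0$, then
$\liminf n^{-1}\log\P_{y_n}(E_n)\ge-h_c(Q)$. Moreover, $I_c(m)$ is the infimum of
$h_c$ over the ergodic elements of $\cP(m)$.
\end{lemma}

\begin{proof}
Let $\Lambda(x,f,M)=\log\{g((x-f)/M)/M\}$ for $M\ge\us$. By G, it is continuous
and $|\Lambda|$ grows at most quadratically. Put $W_t=(X_t,f_*^t,M_c^t)$ and
$W'_t=(X_t,f_*^{t,y_n},M_*^{t,y_n})$. Under $Q$, the empirical law of
$W_1,\dots,W_n$ converges a.s.\ to the law of $W_0$ in the quadratic Wasserstein
distance. By \eqref{close}, that of $W'_1,\dots,W'_n$ has the same limit in
probability. Hence $n^{-1}\sum_t\Lambda(W'_t)\to\E_Q\Lambda(W_0)$ in probability.

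Since $h_c(Q)<\infty$, the variable $X_t$ has a conditional density given
$\cF_{t-1}$ under $Q$. Let $q_t$ be its value at $X_t$. Then
$\log q_0-\Lambda(W_0)$ is integrable, with mean $h_c(Q)$. By the ergodic theorem,
$\Sigma_n=\sum_{t\le n}(\log q_t-\Lambda(W'_t))$ satisfies $\Sigma_n/n\to h_c(Q)$
in probability. The product of the $q_t$ is the conditional density of the sample
given $\cF_0$ under $Q$, and $\exp\sum_t\Lambda(W'_t)$ is its density under
$\P_{y_n}$. So, for $\delta>0$,
\[
\P_{y_n}(E_n)\ge\E_Q\big[1_{E_n}e^{-\Sigma_n}\big]
\ge e^{-n(h_c(Q)+\delta)}\big(Q(E_n)-o(1)\big).
\]

For the last statement, let $Q\in\cS(\theta,\nu)$. The invariant $\sigma$-field is
contained in $\cF_{-1}$ up to null sets. So almost every ergodic component of $Q$
has the same transition law as $Q$, and belongs to $\cS(\theta,\nu)$. On that
set, $h_c$ is the expectation of a fixed nonnegative function of the past. Thus
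$h_c(Q)$ is the average of $h_c$ over the components.
\end{proof}

\subsection{Proof of Theorem \ref{lev}}

1. Let $Q\in\cS(\theta,\nu)\subset\cP(m)$, with noise $(\xi_t)$. We have
$\wh e_t(\theta)-\xi_t=\{f^t_\theta-\wh f^t_\theta+(M^t_\theta-\wh
M^t_\theta)\xi_t\}/\wh M_\theta^t$. By T, D and B, it follows that
$\E_Q\sum_{t\le n}|\wh e_t(\theta)-\xi_t|\le n\tau_n$.

Let $S_k^0$ be $S_k(\theta,\nu)$ with $\xi_t$ in place of $\wh e_t(\theta)$. Then
$\|S_k-S_k^0\|\le\sum_{t\le n}|\wh e_t(\theta)-\xi_t|$ for $k\le n$, and
$(S_k^0)$ is a Hilbert-valued martingale with $\E_Q\|S_n^0\|^2\le n$. The
inequalities of Doob and Markov give
\[
Q\big(T_n(m)>xn^{-1/2}+x'\tau_n\big)\le x^{-2}+1/x',\qquad x,x'>0 .
\]
Also, $Q(n^{-1}\sum_tX_t^2>R)$ is at most $B/R$, and tends to $0$ if $Q$ is
ergodic and $R>B$. Both claims follow.

2. By the ergodic theorem, the empirical law of $\wh\bX_1,\dots,\wh\bX_n$
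converges a.s.\ to the law of the process. If infinitely many $\cA_n(m)$ occur,
this limit is in $\cP(m)$ by Lemma \ref{emp}.

3. With probability tending to one, $m^*(Q)$ is accepted and all the models that
do not contain it are rejected. \qed

\subsection{Proof of Theorem \ref{cond}}

Put $D_t^2=\sum_{j\ge t}a_jX_{t-j}^2$, which is $\cF_0$-measurable. For $t>k$ we
have $D_t^2\le\sum_{j>k}a_jX_{t-j}^2$. Applying the ergodic theorem and letting
$k\to\infty$, we get
\begin{equation}\label{ces}
\frac1n\sum_{t=1}^nD_t^2\to0\quad\text{a.s.}
\end{equation}
under any stationary law with finite variance. Fix a past $y$ for which
\eqref{ces} holds.

\emph{Upper bound.} Let $I'<I(m)$, and take $\cL$ from Lemma \ref{cover} with
$c_1=0$. Put $d_t=\min(1,|f_*^t-\wh f_*^t|+|M_*^t-\wh M_*^t|)$. Suppose that $n$
is large, $\cA_n(m)$ occurs and $\sum_td_t\le\delta n$. By \eqref{lip}, some
$\ell\in\cL$ satisfies
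$\sum_t\Delta_\ell(\wh\bX_t;f_*^t,M_*^t)\ge n(I'-C_\cL\delta)$. By \eqref{mart}
and Markov's inequality,
\begin{equation}\label{up}
\P'\Big(\cA_n(m),\ \sum_{t\le n}d_t\le\delta n\Big)\le|\cL|\,e^{-n(I'-C_\cL\delta)}
\qquad(\P'=\P\text{ or }\P_y).
\end{equation}
Since $d_t\le2D_t$, the second condition holds $\P_y$-a.s.\ for all $n$ beyond a
nonrandom index. Let $\delta\downarrow0$ and then $I'\uparrow I(m)$.

\emph{Lower bound.} Let $Q$ be stationary and ergodic, with finite variance.
Compare both $(f_*^{t,y},M_*^{t,y})$ and $(f_*^t,M_*^t)$ with
$(\wh f_*^t,\wh M_*^t)$. By T, and by \eqref{ces} for $y$ and for $Q$, condition
\eqref{close} holds with $c=0$ and $y_n=y$. Lemma \ref{stein} gives
\begin{equation}\label{low}
\liminf_nQ(E_n)>0\quad\Longrightarrow\quad
\liminf_n\frac1n\log\P'(E_n)\ge-h_0(Q)
\end{equation}
for $\P'=\P_y$. Fatou's lemma, applied to $e^{n(h_0(Q)+\delta)}\P_y(E_n)$, extends
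\eqref{low} to $\P'=\P$. Optimizing over the ergodic $Q\in\cP(m)$ gives the right
inequality of \eqref{opt} with $J=I(m)$, under both $\P_y$ and $\P$.

\emph{Positivity.} By \eqref{dv}, $h_0$ is lower semicontinuous on the compact set
$\cP(m)$. If $I(m)=0$, then $h_0(Q)=0$ for some
$Q\in\cS(\theta,\nu)\subset\cP(m)$. Let $\Pi(x)$ be the law of
$f_\theta(x)+M_\theta(x)\zeta$, where $\zeta\sim\nu$. Then $\Pi=\Pi_0$ at
$Q$-almost every past. In particular, under $Q$ the vector
$(X_{-1},\dots,X_{-k})$ has an everywhere positive density given $\cF_{-k-1}$.

We can thus choose $(z_j)_{j>k}$, with $\sum_{j>k}a_jz_j^2\le BA_k$, such that
$\Pi=\Pi_0$ at $(x_1,\dots,x_k,z_{k+1},\dots)$ for Lebesgue-almost all
$(x_1,\dots,x_k)$. By T, the $L^1$ Wasserstein distance between $\Pi(x^{[k]})$ and
$\Pi_0(x^{[k]})$ is at most $4\sqrt{BA_k}$ for almost all $(x_1,\dots,x_k)$, hence
for all of them by continuity. Letting $k\to\infty$ gives $\Pi=\Pi_0$ on
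$\mathbb X$. Then $\P\in\cS(\theta,\nu)$, and $m$ is not wrong. \qed

\subsection{Proof of Theorem \ref{garch}}

The lower bound follows from \eqref{low}. For the upper bound, we show that a
huge initial state cannot stay hidden. Let $r\ge1$ bound all the orders of the
process. Fix $\eta>0$ and an integer $L$. Call $t$ \emph{bad} if
$|f_*^t|+M_*^t>e^{\eta n}$, an event of $\cF_{t-1}$. At a bad time, for large $n$,
\[
\P\big(|X_t|\le\sqrt{Rn}\mid\cF_{t-1}\big)\le C\sqrt n\,e^{-\eta n/2}.
\]
Indeed, if $M_*^t\ge e^{\eta n/2}$, this holds because $g$ is bounded. Otherwise
the event forces $|\xi_t|\ge e^{\eta n/2}/2$, and Chebyshev's inequality applies.

On $\cA_n(m)$ we have $|X_t|\le\sqrt{Rn}$ for $1\le t\le n$. Cut
$\{1,\dots,Lr\}$ into $L$ blocks of length $r$. By successive conditioning, the
probability that $\cA_n(m)$ occurs and every block contains a bad time is at most
$(Cr\sqrt n\,e^{-\eta n/2})^L$.

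Suppose now that $\cA_n(m)$ occurs and that some block has no bad time. Put
$\eps_t=X_t-f_*^t$ and $H_t=(M_*^t)^2$, and define $\wh\eps_t,\wh H_t$ likewise.
By T, $\wh\eps_t^2+\wh H_t\le Cn$ for $1\le t\le n$. On that block,
$\eps_t^2+H_t\le Ce^{2\eta n}$. After it, $\eps_t-\wh\eps_t$ solves the
homogeneous recursion given by the moving average polynomial. The difference
$H_t-\wh H_t$ solves the recursion given by the GARCH coefficients, with the
lagged values of $\eps_t^2-\wh\eps_t^2$ as input. Both recursions are stable. So
there is $\varrho\in(0,1)$, depending only on the process, such that
\[
|\eps_t-\wh\eps_t|+|H_t-\wh H_t|\le C\varrho^{t-Lr}e^{2\eta n},\qquad Lr<t\le n .
\]
Hence $\sum_td_t\le\delta n$ for large $n$, with $\delta=3\eta/\log(1/\varrho)$.
By \eqref{up},
\[
\limsup_n\frac1n\log\P(\cA_n(m))\le-\min\{I'-C_\cL\delta,\ L\eta/2\}.
\]
Let $L\to\infty$, then $\eta\downarrow0$, then $I'\uparrow I(m)$. \qed

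\subsection{Proof of Theorem \ref{thr}: upper bounds}

For $t>p$, put $c_t^\circ=\sum_{s\le p}\psi_{t-s}\eps_s^2$. This sequence is
$\cF_p$-measurable and nonincreasing, and $H_t\ge c_t^\circ$. Let $\wh c_t$ be the
same sum computed from $(\wh X_s)$. For $t>p$,
\[
f_*^t=\wh f_*^t,\qquad(M_*^t)^2=(\wh M_*^t)^2+c_t^\circ-\wh c_t .
\]
On $\cA_n(m)$ we have $\wh c_t\le\mu^2\sum_{j\ge t}\psi_j+Cn\psi_{t-p}$. The
weights are monotone and summable, so $j\psi_j\to0$. Thus $\wh c_t\to0$ uniformly
over $t\ge\beta n$, for each $\beta>0$.

\emph{A block inequality.} In parts 1 and 2, fix $0<I'<I(m)$. In part 3, fix
$0<I'<\inf_cI_c(m)$; there is nothing to prove if this infimum is zero. Put
$\Delta_t^\infty=2(I'+1)1_{|X_t|<2\sqrt B}-1$. If $H_t>\bar c$, then
\[
\E\big[e^{\Delta_t^\infty}\mid\cF_{t-1}\big]
\le e^{-1}\Big(1+4e^{2(I'+1)}\sqrt{B/\bar c}\ \sup g\Big)\le1,
\]
provided that $\bar c$ is large enough. Fix such a $\bar c$. Let $c_1=0$ in parts
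1 and 2, and $c_1=\bar c$ in part 3. Take $\cL$ from Lemma \ref{cover}, and then
$\delta>0$ with $2C_\cL\delta<I'$ and $\delta^2<\bar c$.

Cut $\{1,\dots,n\}$ into $N$ intervals whose lengths differ by at most one. A
block other than the first is \emph{high} if $c_t^\circ>\bar c$ throughout. It is
\emph{flat} if it is not high and there is $c\in[0,c_1]$ with
$|c_t^\circ-c|\le\delta^2$ throughout. These labels are $\cF_p$-measurable.

Let $n$ be large and let $\cA_n(m)$ occur. By Lemma \ref{cover}, a high block $J$
has $\sum_{t\in J}\Delta_t^\infty\ge I'|J|$. On a flat block,
$|M_*^t-\wh M_c^t|\le(\delta^2+\wh c_t)^{1/2}\le2\delta$. So, by Lemma \ref{cover}
and \eqref{lip}, some $\ell\in\cL$ has
\[
\sum_{t\in J}\Delta_\ell(\wh\bX_t;f_*^t,M_*^t)\ge(I'-2C_\cL\delta)|J| .
\]
There are $|\cL|^N$ ways to assign a test function to each block. For each
assignment, add the above sums over the high and the flat blocks. By \eqref{mart}
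and the choice of $\bar c$, the exponential of the total has conditional
expectation at most one given $\cF_p$. Markov's inequality gives
\begin{equation}\label{block}
\P\big(\cA_n(m),\ \text{at least $N-k$ blocks are high or flat}\big)
\le|\cL|^Ne^{-(I'-2C_\cL\delta)(N-k)\lfloor n/N\rfloor}.
\end{equation}

\emph{Part 3.} By monotonicity, $c_t^\circ$ crosses $\bar c$ in at most one block.
Below $\bar c$, it varies by more than $\delta^2$ in at most $\bar c/\delta^2$
blocks. So the second condition in \eqref{block} always holds with
$k=2+\lfloor\bar c/\delta^2\rfloor$. Let $N\to\infty$, then $\delta\downarrow0$,
then $I'\uparrow\inf_cI_c(m)$.

\emph{Parts 1 and 2.} Suppose that $\lambda_j\ge\lambda>0$ for large $j$. Then
$\psi_j\le Ce^{-2\lambda\sqrt j}$. Put
$x=\lambda/\{4N\log(2\bar c/\delta^2)\}$. Write $c_t^\circ=c'_t+c''_t$, where
$c''_t$ collects the indices $s\le-(xn)^2$. Since $c''_t$ is nonincreasing,
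Markov's inequality gives
\[
\P\Big(\max_{t>p}c''_t>\delta^2/2\Big)\le C\sum_{j>(xn)^2}\psi_j
\le Ce^{-\lambda xn}.
\]
For large $n$ and $t\le n$, the lags in $c'_t$ lie between $t-p$ and $4(xn)^2$.
Hence $c'_{t+1}\le e^{-\lambda/(2xn)}c'_t$ as soon as $t$ exceeds a constant.

Outside the event just bounded, a time with $\delta^2<c_t^\circ\le\bar c$ has
$\delta^2/2<c'_t\le\bar c$. These times therefore form an interval of length at
most $n/(2N)+O(1)$. All but three blocks are then high or flat, and \eqref{block}
gives
\[
\limsup_n\frac1n\log\P(\cA_n(m))\le
-\min\Big\{\frac{\lambda^2}{4N\log(2\bar c/\delta^2)},\
(I'-2C_\cL\delta)\Big(1-\frac3N\Big)\Big\}.
\]
Taking $N=4$ proves part 2. In part 1, let successively $\lambda\to\infty$,
$N\to\infty$, $\delta\downarrow0$ and $I'\uparrow I(m)$. Together with
\eqref{low}, this proves part 1.

\subsection{Proof of Theorem \ref{thr}: the lower bound in part 3}

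Put $Z_s=\eps_s^2$ and $\chi_t=\sum_{s\le0}\psi_{t-s}Z_s$. This is the
contribution of the unobserved past to $H_t$. The next lemma says that it can be
made close to any positive constant at subexponential cost.

\begin{lemma}\label{burst}
Assume that $\lambda_j\to0$ and that \eqref{se} holds. For all $c>0$ and
$\delta>0$,
\[
\frac1n\log\P\Big(\frac1n\sum_{t=1}^n|\chi_t-c|\le\delta\Big)\to0 .
\]
\end{lemma}

\begin{proof}
Let $N=n^2$. Since $\lambda_j\to0$, we have $\psi_{j+1}/\psi_j\to1$ and
\begin{equation}\label{flat}
\log(1/\psi_N)=o(n),\qquad\max_{|i|\le n}|\psi_{N+i}/\psi_N-1|\to0 .
\end{equation}

\emph{Step 1: the renewal sequence.} Let $b_0=1$ and
$b_u=\sum_{j=1}^u\psi_jb_{u-j}$. Then $b_u\le C\psi_u$ for $u\ge1$. This is
classical \cite{CNW}, and the proof is short. By \eqref{se} and $\sum\psi_j<1$,
there are $k$ and $\varrho<1$ such that
$\sum_{j\le u-k}\psi_j\psi_{u-j}\le\varrho\psi_u$ for large $u$. Hence
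$b_u/\psi_u\le C+\varrho\max_{1\le i<u}b_i/\psi_i$ for large $u$, and the bound
follows.

\emph{Step 2: propagation from time $-N$.} Iterating the equation for $Z_s$ over
$-N<s\le0$ gives
\[
\chi_t=\chi_t^0+\sum_{r\le-N}\Gamma_{t,r}Z_r,\qquad
\Gamma_{t,r}=\sum_{k\ge0}\ \sum_{-N<s_1<\dots<s_k\le0}
\psi_{s_1-r}\,\xi_{s_1}^2\,\psi_{s_2-s_1}\cdots\xi_{s_k}^2\,\psi_{t-s_k},
\]
where the term $k=0$ is $\psi_{t-r}$. The variables $\chi_t^0\ge0$ and
$\Gamma_{t,r}$ depend only on $(\xi_s)_{-N<s\le0}$, and
\begin{equation}\label{green}
\E\chi_t^0\le\E\chi_t=\E Z_0\sum_{j\ge t}\psi_j,\qquad
\E\Gamma_{t,r}\le b_{t-r}\le C\psi_{|r|}.
\end{equation}
Grouping the terms by their last index, we have
$\Gamma_{t,-N}=\sum_{u=0}^NG_u\psi_{t+N-u}$, with $G_0=1$, $G_u\ge0$ and
$\E G_u=b_u$. Let $V=\sum_{u=0}^nG_u$, so that $V\ge1$ and
$\E V\le\sum_ub_u<\infty$. By \eqref{flat} and Step 1, uniformly in $t\le n$,
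\[
\E|\Gamma_{t,-N}/\psi_N-V|\le o(1)+C\varsigma(t,N+t).
\]
The function $\varsigma$ is bounded, and nonincreasing in its first argument. By
\eqref{se} and \eqref{green}, it follows that
\[
W=\frac1n\sum_{t=1}^n\big(\chi_t^0+|\Gamma_{t,-N}/\psi_N-V|\big)
\quad\text{satisfies}\quad\E W\to0 .
\]

\emph{Step 3: the burst.} Fix $U\ge2$, to be chosen. Define $L$ by
$U^L\le1/\psi_N<U^{L+1}$. Then $L=o(n)$ by \eqref{flat}. Put
$z_i=U^{-i}/\psi_N$ for $0\le i\le L$, and $r_0=-N-L$. Consider
\[
\Omega_1=\Big\{H_{r_0}\le3\E Z_0,\ \sum_{r<r_0}\psi_{|r|}Z_r\le\frac1U\Big\},
\qquad
\Omega_2=\big\{z_i\le Z_{-N-i}\le2z_i\text{ for }1\le i\le L\big\}.
\]
We have $\Omega_1\in\cF_{r_0-1}$, and $\P(\Omega_1)\ge1/2$ for large $n$. Let
$0\le i\le L$. Suppose that $\Omega_1$ holds, as well as the constraints of
$\Omega_2$ with indices larger than $i$. By the monotonicity of the weights and
$1\le z_L<U$,
\[
\min(\omega,\psi_1)\frac{z_i}U\le H_{-N-i}\le H_{r_0}+2\sum_{i'>i}z_{i'}
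\le(3\E Z_0+2)z_i .
\]
So $H_{-N-i}/z_i$ lies in a compact subset of $(0,\infty)$ that does not depend on
$n$ or $i$. As $g$ is continuous and positive, each successive constraint has
conditional probability at least some $\pi_0=\pi_0(U)>0$. Hence
$\P(\Omega_1\cap\Omega_2)\ge\pi_0^L/2=e^{-o(n)}$.

\emph{Step 4: tuning the last shock.} On $\Omega_1\cap\Omega_2$ we have
$\sum_{r<-N}\psi_{|r|}Z_r\le5/U$. Put
$W'=n^{-1}\sum_{t\le n}\sum_{r<-N}\Gamma_{t,r}Z_r$. By \eqref{green}, on that
event $\E[W'\mid\cF_{-N-1}]\le C/U$, where $C$ does not depend on $U$. Let
$0<\eta<\min(1,c)$, and choose $U$ large. For large $n$, the event
\[
\Omega_3=\Big\{V\le4\sum_ub_u,\ W\le\eta,\ W'\le\eta\Big\}
\]
then has conditional probability at least $1/2$ given $\Omega_1\cap\Omega_2$.

None of $\Omega_1,\Omega_2,\Omega_3,V,H_{-N}$ involves $\xi_{-N}$. On these three
events, $\psi_NH_{-N}V$ lies in a fixed compact subset of $(0,\infty)$. So, given
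all the other $\xi_s$, the event
$\Omega_4=\{|\xi_{-N}^2\psi_NH_{-N}V-c|\le\eta\}$ has probability bounded away
from $0$. The intersection of the four events thus has probability $e^{-o(n)}$.
On it, $\psi_NZ_{-N}\le c+1$, and
\[
\frac1n\sum_{t=1}^n|\chi_t-c|\le W'+(c+1)W+\eta\le(c+3)\eta .
\]
Taking $\eta$ small completes the proof.
\end{proof}

We can now prove the lower bound. Let $(E_n)$ be admissible, and let
$Q\in\cP(m)$ be ergodic with $h_c(Q)<\infty$. The case $c=0$ is \eqref{low}, so
let $c>0$. By Lemma \ref{burst} and a diagonal argument, there are sets
$\mathcal Y_n$ of pasts with $\P(\bX_0\in\mathcal Y_n)=e^{-o(n)}$, on which
$n^{-1}\sum_t|\chi_t-c|\to0$ uniformly. In particular, $\chi_1=o(n)$ on
$\mathcal Y_n$.

By causality, there is $\varrho<1$ such that a.s.\
$X_{-i}^2\le C(1+\sum_{k\ge0}\varrho^kZ_{-k})$ for $0\le i<p$. Since
$\varrho^k\le C\psi_{k+1}$, this is at most $C(1+\chi_1)$. After removing a null
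set, these $X_{-i}^2$ are therefore $o(n)$ uniformly on $\mathcal Y_n$.

Take any $y_n\in\mathcal Y_n$. Under $Q$, put $\eps_s=X_s-f_*^s$ and
$\eps'_s=X_s-f_*^{s,y_n}$. They coincide for $s>p$, and $(\eps'_s)^2/n\to0$ in
probability for $1\le s\le p$. Moreover,
\[
|M_*^{t,y_n}-M_c^t|^2\le|\chi_t(y_n)-c|
+\sum_{1\le s\le p,\ s<t}\psi_{t-s}(\eps'_s)^2
+\sum_{s\le p,\ s<t}\psi_{t-s}\eps_s^2 .
\]
The average over $t\le n$ of each term on the right tends to $0$ in
$Q$-probability. So \eqref{close} holds. The sequence $(y_n)$ was arbitrary, and
\[
\P(E_n)\ge\P(\bX_0\in\mathcal Y_n)\inf_{y\in\mathcal Y_n}\P_y(E_n).
\]
Lemma \ref{stein} gives $\liminf n^{-1}\log\P(E_n)\ge-h_c(Q)$. It remains to
optimize over $Q$ and $c$. \qed

\subsection{Proof of Theorem \ref{sel}}

Let $m\in\cW$, and let $Q\in\cP(m)$ be ergodic. Since $m^*(Q)\subset m$, the model
$m^*(Q)$ is wrong too. For a consistent selector, the events
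$\{\check m\in\cW\}$ are therefore admissible for $m$. The lower bound follows from
\eqref{opt}.

Both $\widetilde m$ and the modified $\check m$ are consistent, by Theorem
\ref{lev}. Both return a wrong model only on $\bigcup_{m\in\cW}\cA_n(m)$. The upper
bound in \eqref{opt} concludes the proof. \qed

\subsection{Proof of Theorem \ref{port}}

In both parts, passing from $m_0$ to the larger model lowers the unpenalized
contrast by at most $\us^{-2}$ times the decrease of the residual sum of squares.

1. Under an i.i.d.\ centered law $Q$ with variance $v$, the true residual
$\sum_{j\ge0}(-b)^jX_{t-j}$ has variance $v/(1-b^2)$. The Gaussian law maximizes
entropy for a given variance, so
\[
h_0(Q)\ge\frac12\Big(\frac v{1-b^2}-1-\log v\Big),
\]
with equality in the Gaussian case. The minimum is at $v=1-b^2$. Hence
$I(m_0)=-\frac12\log(1-b^2)$, and Theorem \ref{garch} gives the second claim.

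Now put $w=\sum_{j=0}^Kb^{2j}$. Let $Q$ be the law of
$X_t=w^{-1/2}(\zeta_t-(-b)^{K+1}\zeta_{t-K-1})$, where $(\zeta_t)$ is a standard
Gaussian white noise. Under $Q$, the true residual is
$w^{-1/2}\sum_{j\le K}(-b)^j\zeta_{t-j}$, which has variance $1$, and the
innovation variance is $1/w$. So $h_0(Q)=\frac12\log w$. By \eqref{low}, it
suffices to show that $\liminf Q(\mathcal B_n)>0$.

Under $Q$, the variance $v$ of $X_t$ lies in $[1-b^2,1]$. The only nonzero
autocorrelation is at lag $K+1$; call it $\rho$, so that $|\rho|<1/2$. Let
$s_n(\beta)$ be the mean squared residual of an MA(1) fit with coefficient
$\beta$. By the ergodic theorem, $s_n$ and its first two derivatives converge
uniformly to those of
\[
s(\beta)=v\,\frac{1+2\rho(-\beta)^{K+1}}{1-\beta^2}\ge s(0)+v(1-2|\rho|)\beta^2 .
\]
Moreover, $s_n'(0)=-2n^{-1}\sum_{t=2}^nX_tX_{t-1}=O_Q(n^{-1/2})$. The minimizer of
$s_n$ tends to $0$, and a Taylor expansion gives $n(s_n(0)-\min s_n)=O_Q(1)$.
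Hence $Q(\wh m=m_0)\to1$.

For $1\le k\le K$, the variables $X_t$ and $X_{t-k}$ are independent. With
probability tending to one, the fitted variance in $m_0$ is $n^{-1}\sum_tX_t^2$.
The central limit theorem for finitely dependent sequences then shows that
$\sqrt n(\wh\gamma_k/\wh\gamma_0)_{1\le k\le K}$ has a centered Gaussian limit. Thus
$\liminf Q(\wh Q_K\le q)>0$, as required.

2. Put $\Sigma_k=\sum_{t=2}^kX_tX_{t-1}$, so that
$\Sigma_n/n\to\phi/(1-\phi^2)\ne0$ a.s. For a suitable $C$, the event
\[
\Big\{1\le X_{n-1}\le2,\quad\sum_{t<n}X_t^2\le Cn,\quad
n/C\le|\Sigma_{n-1}|\le Cn\Big\}\in\cF_{n-1}
\]
has probability bounded away from $0$. On it, the condition $|\Sigma_n|\le1$ asks
that $X_n$ lie in an interval of length between $1$ and $2$, at a distance of order
$n$ from the origin. This has conditional probability at least
$\inf_{|z|\le C'n}g(z)$, for some $C'$.

When all this happens, the AR(1) fit lowers the residual sum of squares by at most
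$\Sigma_n^2/\sum_{t<n}X_t^2\le1$. So $\wh m=m_0$ for large $n$. Also
$\wh\gamma_0\ge n^3/C$, and $|\wh\gamma_k|\le Cn^2$ for $k\ge1$, so that
$\wh Q_K=O(1/n)$. Hence $\mathcal B_n$ occurs. The claim on $\cA_n(m_0)$ follows
from Theorems \ref{cond} and \ref{garch}. \qed

\begin{thebibliography}{99}\small
\bibitem{AKS} S. Asmussen, C. Kl\"uppelberg and K. Sigman. Sampling at
subexponential times, with queueing applications. \emph{Stochastic Process.
Appl.} 79 (1999), 265--286.
\bibitem{BKK} J.-M. Bardet, K. Kamila and W. Kengne. Consistent model selection
criteria and goodness-of-fit test for affine causal processes. arXiv:1907.09762
(2019). Revised version in \emph{Electron. J. Stat.} 14 (2020), 2009--2052.
\bibitem{BKK2} J.-M. Bardet, K. Kare and W. Kengne. Efficient and consistent
data-driven model selection for time series. arXiv:2110.09785 (2021).
\bibitem{BW} J.-M. Bardet and O. Wintenberger. Asymptotic normality of the
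quasi-maximum likelihood estimator for multidimensional causal processes.
\emph{Ann. Statist.} 37 (2009), 2730--2759.
\bibitem{Bie} H. J. Bierens. Model specification testing of time series
regressions. \emph{J. Econometrics} 26 (1984), 323--353.
\bibitem{Bil} P. Billingsley. \emph{Convergence of Probability Measures}, 2nd ed.
Wiley, 1999.
\bibitem{BG} S. Boucheron and E. Gassiat. Error exponents for AR order testing.
\emph{IEEE Trans. Inform. Theory} 52 (2006), 472--488.
\bibitem{Cha} A. Chambaz. Testing the order of a model. \emph{Ann. Statist.} 34
(2006), 1166--1203.
\bibitem{CNW} J. Chover, P. Ney and S. Wainger. Functions of probability measures.
\emph{J. Analyse Math.} 26 (1973), 255--302.
\bibitem{dJ} R. M. de Jong. The Bierens test under data dependence.
\emph{J. Econometrics} 72 (1996), 1--32.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and
Applications}, 2nd ed. Springer, 1998.
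\bibitem{DW} P. Doukhan and O. Wintenberger. Weakly dependent chains with infinite
memory. \emph{Stochastic Process. Appl.} 118 (2008), 1997--2013.
\bibitem{FLN} L. Finesso, C.-C. Liu and P. Narayan. The optimal error exponent for
Markov order estimation. \emph{IEEE Trans. Inform. Theory} 42 (1996), 1488--1497.
\bibitem{FP} C.-D. Fuh and T. Pang. Bayesian information criterion for general
hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.
\bibitem{GB} E. Gassiat and S. Boucheron. Optimal error exponents in hidden Markov
models order estimation. \emph{IEEE Trans. Inform. Theory} 49 (2003), 964--980.
\bibitem{GKL} L. Giraitis, P. Kokoszka and R. Leipus. Stationary ARCH models:
dependence structure and central limit theorem. \emph{Econometric Theory} 16
(2000), 3--22.
\bibitem{Hoe} W. Hoeffding. Asymptotically optimal tests for multinomial
distributions. \emph{Ann. Math. Statist.} 36 (1965), 369--401.
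\bibitem{Ken} W. Kengne. Strong consistent model selection for general causal time
series. arXiv:2008.08778 (2020).
\bibitem{KK} A. D. M. Kester and W. C. M. Kallenberg. Large deviations of
estimators. \emph{Ann. Statist.} 14 (1986), 648--664.
\bibitem{MGZ} N. Merhav, M. Gutman and J. Ziv. On the estimation of the order of a
Markov chain and universal data compression. \emph{IEEE Trans. Inform. Theory} 35
(1989), 1014--1019.
\bibitem{RZ} P. M. Robinson and P. Zaffaroni. Pseudo-maximum likelihood estimation
of ARCH($\infty$) models. \emph{Ann. Statist.} 34 (2006), 1049--1074.
\bibitem{ZG} O. Zeitouni and M. Gutman. On universal hypotheses testing via large
deviations. \emph{IEEE Trans. Inform. Theory} 37 (1991), 285--290.
\bibitem{Zhu} S. Zhu, B. Chen, Z. Chen and P. Yang. Asymptotically optimal one-
and two-sample testing with kernels. arXiv:1908.10037 (2019).
\end{thebibliography}

\end{document}
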